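\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The asymptotic worst case of Thao's relaxation of the Douglas--Rachford algorithm for convex feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
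Thao's algorithm $T_\lambda$ connects alternating projections ($\lambda=0$) with the Douglas--Rachford algorithm ($\lambda=1$).
This paper determines its worst-case behavior after $N$ steps for two closed convex sets, up to a factor that tends to one as $N\to\infty$, uniformly in $\lambda\in[0,1]$.
The only further assumption is that the initial point lies within unit distance of a fixed point.
For intersecting sets, the worst squared gap between the two projections computed in a step is asymptotic to $\max\{\lambda^N,(1-\lambda)/2\}/(\e N)$.
The best parameter therefore gives a gap asymptotic to $\sqrt{\ln N/(2\e)}/N$, against order $N^{-1/2}$ for both classical methods, and no parameter kept constant along the run guarantees order $1/N$.
We obtain corresponding formulas for the step length and the excess gap when the sets need not intersect.
The lower bounds come from examples in the plane, and the matching upper bounds hold in every dimension.
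\end{abstract}

\section{Introduction}\label{s:intro}

Linear convergence of projection methods is usually derived from regularity of the collection of sets, such as transversality or an error bound.
Without such a property the convergence can be sublinear, and methods are compared by their worst-case residuals after a given number of steps.
For two intersecting convex sets these are known exactly for the two basic methods.
The rate of alternating projections was found by Zamani and Glineur \cite{ZG}, after numerical work of Taylor, Hendrickx and Glineur \cite{THG}.
That of the Douglas--Rachford algorithm (DR) is the proximal point rate of Gu and Yang \cite{GY}.
Both have order $N^{-1/2}$.

Thao \cite{Thao} introduced the family
\[
T_\lambda=P_A\big((1+\lambda)P_B-\lambda\Id\big)-\lambda(P_B-\Id),\qquad \lambda\in[0,1],
\]
which joins the two methods and consists of their convex combinations when $A$ is affine.
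The convergence criteria in \cite{Thao} rest on almost averagedness and metric subregularity, and the experiments there favor parameters inside the interval.
Without subregularity, the averagedness in \cite[Proposition 4]{Thao} gives $\norm{x_N-x_{N+1}}^2\le 2/((1+\lambda)(N+1))$ for convex sets and $\dist(x_0,A\cap B)\le1$.
This estimate shows no advantage of an interior parameter.

This paper finds how much the relaxation can gain.
Let $b_N=P_Bx_N$ and $a_N=P_A((1+\lambda)b_N-\lambda x_N)$.
We show that, over closed convex sets and initial points with $\dist(x_0,\Fix T_\lambda)\le1$, the worst cases are
\[
\begin{array}{lcl}
\norm{x_N-x_{N+1}}^2 &:& \max\big\{\lambda^N/(\e N),\ 1/N^2\big\},\\[3pt]
\norm{a_N-b_N}^2-\dist^2(A,B) &:& \max\big\{\lambda^N/(\e N),\ (1-\lambda)/(2N)\big\},\\[3pt]
\norm{a_N-b_N}^2\ \text{ if } A\cap B\ne\emptyset &:& \max\big\{\lambda^N/(\e N),\ (1-\lambda)/(2\e N)\big\},
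\end{array}
\]
each up to a factor $1+o(1)$ as $N\to\infty$, uniformly in $\lambda\in[0,1]$.
The uniformity allows $\lambda$ to depend on $N$, and so identifies the best parameter.

The first term in each maximum is a damped oscillation of the orbit, and the second is a slow drift.
For subspaces the two can be separated by spectral theory.
The main task is to separate them for nonlinear operators with no loss in the constants.
We do so with moving averages of the orbit and an analogue of the classical equipartition of energy in a weakly damped oscillator.

The closest earlier results are the endpoint rates \cite{GY,ZG} and the tight rates of the proximal point and proximal gradient methods \cite{THG,TV}.
Linear rates for related relaxations, under additional hypotheses, appear in \cite{BRT,DP,FG}.
For $\lambda<1$ one can also regard $T_\lambda$ as relaxed DR for two smooth functions, with smoothness constants up to $(1+\lambda)/(1-\lambda)$.
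Sublinear rates for DR with a smooth term are proved in \cite{DY,LH}, whereas the decisive regime here is the one where these constants grow with $N$.
To our knowledge, the three formulas above are new for $0<\lambda<1$.

Section \ref{s:prelim} fixes notation and proves the inequalities for moving averages (Lemma \ref{l:key}).
Section \ref{s:upper} treats $T_\lambda$ for prox mappings of convex functions.
There we estimate the drift (Proposition \ref{p:drift}) and the oscillation (Proposition \ref{p:osc}) and combine them into upper bounds (Theorem \ref{t:upper}).
Section \ref{s:feas} turns to feasibility, with the examples (Proposition \ref{p:examples}), the three formulas (Theorem \ref{t:main}) and the best parameter (Corollary \ref{c:best}).

\section{Notation and preliminary results}\label{s:prelim}

Let $f_1,f_2$ be proper lower semicontinuous convex functions on a Euclidean space $\mathbb E$, and let $T_i=\prox_{f_i}$, with stepsizes absorbed into the functions.
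As in \cite{Thao}, we consider $x_{k+1}=T_\lambda x_k$ for
\[
T_\lambda:=T_1\big((1+\lambda)T_2-\lambda\Id\big)-\lambda(T_2-\Id).
\]
Feasibility corresponds to the indicator functions $f_1=\iota_A$ and $f_2=\iota_B$.
We put
\[
\eta:=1-\lambda,\qquad \nu:=1+\eta .
\]
The letter $C$ denotes absolute constants, which may change from line to line.
Define
\begin{align*}
b_k&:=T_2x_k, & u_k&:=x_k-b_k\in\partial f_2(b_k),\\
a_k&:=T_1(b_k-\lambda u_k), & v_k&:=b_k-\lambda u_k-a_k\in\partial f_1(a_k),
\end{align*}
and $F_k:=f_1(a_k)+f_2(b_k)$.
The \emph{step} $d_k:=x_k-x_{k+1}$ and the \emph{gap} $g_k:=b_k-a_k$ satisfy
\begin{equation}\label{e:lin}
x_k=b_k+u_k,\quad x_{k+1}=a_k+\lambda u_k=b_k-v_k,\quad d_k=u_k+v_k,\quad g_k=d_k-\eta u_k .
\end{equation}
The \emph{excess gap} is $\Gamma_k:=\Gamma(a_k,b_k)-\inf\Gamma$, where
\[
\Gamma(a,b):=\norm{a-b}^2+2\eta\big(f_1(a)+f_2(b)\big),\qquad (a,b)\in\dom f_1\times\dom f_2 .
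\]
For feasibility, $\Gamma_k=\norm{a_k-b_k}^2-\dist^2(A,B)$.
The following assumption is in force throughout.

\begin{assumption}\label{a:fix}
There is $x^*\in\Fix T_\lambda$ with $\norm{x_0-x^*}\le1$.
\end{assumption}

Let $a^*,b^*,u^*,v^*$ be the vectors associated with $x^*$, so that $v^*=-u^*$ and $a^*-b^*=\eta u^*$.
Replacing the functions by
\[
f_1(a^*+\cdot)-f_1(a^*)-\ip{v^*}{\cdot},\qquad f_2(b^*+\cdot)-f_2(b^*)-\ip{u^*}{\cdot}
\]
subtracts from each of $x_k,a_k,b_k,u_k,v_k$ its starred counterpart.
It turns $\Gamma$ into $\Gamma(a^*+\cdot,b^*+\cdot)-\Gamma(a^*,b^*)$, and so preserves $d_k$ and $\Gamma_k$.
Until the end of Section \ref{s:upper} we may therefore suppose that
\begin{equation}\label{e:normal}
f_i\ge f_i(0)=0,\qquad \norm{x_0}\le1,\qquad \Gamma_k=\norm{g_k}^2+2\eta F_k .
\end{equation}
This also shows that $(a^*,b^*)$ minimizes $\Gamma$.
For intersecting sets and $\lambda<1$ it follows that $u^*=0$, and then $F_k=0$ for all $k$ after the replacement as well.

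By monotonicity of subdifferentials, both summands of
\[
m_{j,k}:=\ip{u_j-u_k}{b_j-b_k}+\ip{v_j-v_k}{a_j-a_k}
\]
are nonnegative.
The first lemma is the averagedness of $T_\lambda$ with all remainders kept.

\begin{lemma}\label{l:id}
For all $j,k\ge0$,
\begin{align}
\norm{x_j-x_k}^2-\norm{x_{j+1}-x_{k+1}}^2&=\norm{g_j-g_k}^2+(1-\lambda^2)\norm{u_j-u_k}^2+2m_{j,k},\label{e:id}\\
\norm{x_k}^2-\norm{x_{k+1}}^2&\ge\norm{g_k}^2+(1-\lambda^2)\norm{u_k}^2+2F_k .\label{e:fejer}
\end{align}
Equality holds in \eqref{e:fejer} for indicator functions of subspaces.
\end{lemma}

\begin{proof}
By \eqref{e:lin}, $m:=\ip{u_k}{b_k}+\ip{v_k}{a_k}=\ip{d_k}{x_{k+1}}+\eta\ip{u_k}{v_k}$. Hence
\[
\norm{x_k}^2-\norm{x_{k+1}}^2=\norm{d_k}^2-2\eta\ip{u_k}{v_k}+2m=\norm{g_k}^2+(1-\lambda^2)\norm{u_k}^2+2m .
\]
Convexity and \eqref{e:normal} give $m\ge F_k$, and both vanish for subspaces.
Since the relations \eqref{e:lin} are linear, the same computation for differences gives \eqref{e:id}.
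\end{proof}

We use the following consequences freely.
The quantities $\norm{x_k}$ and $\norm{x_k-x_{k+r}}$ are nonincreasing in $k$, and
\[
\sum_kF_k\le\tfrac12,\qquad \eta\sum_k\norm{u_k}^2\le1,\qquad \sum_k\norm{d_k}^2\le2,\qquad \norm{d_k}^2\le\frac2{k+1}.
\]
Also $\norm{u_k}\le1$ and $\norm{u_j-u_k}\le\norm{x_j-x_k}$, because $\Id-T_2$ is nonexpansive.

For a sequence $(y_k)$ write $\Delta y_k:=y_k-y_{k+1}$.
Given a \emph{window} $r\ge1$, let
\[
\bar y_k:=\frac1r\sum_{i=0}^{r-1}y_{k+i},\qquad
\Cov_k(y,z):=\frac1r\sum_{i=0}^{r-1}\ip{y_{k+i}-\bar y_k}{z_{k+i}-\bar z_k}.
\]
Then $\Delta\bar y_k=(y_k-y_{k+r})/r$ and
\begin{equation}\label{e:var}
\Var_k(y):=\Cov_k(y,y)=\frac1{r^2}\sum_{0\le i<i'<r}\norm{y_{k+i}-y_{k+i'}}^2 .
\end{equation}
The averaged sequences satisfy \eqref{e:lin}, and $\norm{\bar d_k}=\norm{x_k-x_{k+r}}/r$ is nonincreasing.
With the window we associate
\begin{gather*}
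L_k:=\bar F_k-\ip{\bar u_k}{\bar d_k}+\tfrac\eta2\norm{\bar u_k}^2=\bar F_k-\ip{\bar u_k}{\bar g_k}-\tfrac\eta2\norm{\bar u_k}^2,\\
E_k:=\frac1{r^2}\sum_{j\ge k}\sum_{i=1}^{r-1}(m_{j,j+i}+m_{j+i,j+r}),\qquad
\omega_k:=\max_{0\le i<r}\norm{x_k-x_{k+i}} .
\end{gather*}
Summing \eqref{e:id} gives the upper bound on $E_k$ in
\begin{equation}\label{e:EL}
0\le E_k\le\frac1{r^2}\sum_{i=1}^{r-1}\norm{x_k-x_{k+i}}^2\le\frac{\omega_k^2}r\le2\norm{d_k},\qquad |L_k|\le2\norm{d_k}.
\end{equation}
The bound on $L_k$ holds because $F_k+\frac\eta2\norm{u_k}^2\le\norm{d_k}$ by \eqref{e:fejer}.
Note that $E_k=0$ when $r=1$.

\begin{lemma}[inequalities for moving averages]\label{l:key}
For every window $r$ and every $k\ge0$ the following hold.
\begin{enumerate}[(i)]
\item $\Delta\big(L_k+E_k+\norm{\bar d_k}^2\big)\ge\norm{\bar d_{k+1}}^2-(1+\lambda)\norm{\Delta\bar u_k}^2-\norm{\Delta\bar u_k}\norm{\Delta\bar d_k}$.
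\item $\Delta\big(\norm{\bar d_k}^2+\eta L_k+\eta E_k\big)\ge\eta\norm{\bar d_{k+1}}^2+\big(\norm{\Delta\bar d_k}-\eta\norm{\Delta\bar u_k}\big)^2$.
\item $\Delta(L_k-E_k)\le\norm{\bar d_k}^2$.
\item $\Gamma_{k+1}\le\Gamma_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le i\le r$ put $S_i:=\ip{u_{k+i}}{b_k-b_{k+r}}+\ip{v_{k+i}}{a_k-a_{k+r}}$.
The subgradient inequalities for $F_k-F_{k+i}$ and $F_{k+i}-F_{k+r}$ give
\[
S_i-m_{k+i,k+r}\le F_k-F_{k+r}\le S_i+m_{k,k+i}.
\]
We drop the bars and the index $k$, and mark the index $k+1$ by a plus sign.
Sum the left inequality over $1\le i\le r$ and the right one over $0\le i<r$.
After division by $r^2$,
\[
\ip{d^+}{\Delta a}+\ip{u^+}{\Delta g}-\Delta E\ \le\ \Delta F\ \le\ \ip{d}{\Delta a}+\ip{u}{\Delta g}+\Delta E .
\]
Let $p:=\Delta u$, $w:=\Delta d$ and $M:=m_{k,k+r}/r^2$.
Since $g+\eta u=d$,
\[
\Delta\big(\ip ug+\tfrac\eta2\norm u^2\big)=\ip{u^+}{\Delta g}+\ip pd-\tfrac\eta2\norm p^2=\ip{u}{\Delta g}+\ip p{d^+}+\tfrac\eta2\norm p^2 .
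\]
Therefore
\begin{align}
\Delta(L+E)&\ge\ip{d^+}{\Delta a}-\ip pd+\tfrac\eta2\norm p^2,\label{e:low}\\
\Delta(L-E)&\le\ip{d}{\Delta a}-\ip p{d^+}.\label{e:up}
\end{align}
By \eqref{e:lin}, $\Delta a=d^+-\lambda p$ and $d=\Delta b+p$.
The latter gives $\norm p^2\le\ip pd\le\norm p^2+M$.
Thus \eqref{e:low} and \eqref{e:id} yield, respectively,
\begin{align}
\Delta(L+E)&\ge\norm{d^+}^2-(1+\lambda)(\norm p^2+M)+\lambda\ip pw,\label{e:low2}\\
\Delta\norm d^2&=\norm{w-\eta p}^2+\eta(1+\lambda)\norm p^2+2M.\label{e:id2}
\end{align}
Their sum implies (i).
Adding $\eta$ times \eqref{e:low2} to \eqref{e:id2} gives (ii), because
\[
\norm{w-\eta p}^2+\eta\lambda\ip pw=\norm w^2-\eta(2-\lambda)\ip pw+\eta^2\norm p^2\ge(\norm w-\eta\norm p)^2 .
\]
As $\norm{d^+}\le\norm d$, the right side of \eqref{e:up} is
\[
\ip d{d^+}-(1+\lambda)\ip pd+\ip pw\le\norm d^2-\tfrac12\norm w^2-\norm p^2+\ip pw\le\norm d^2 ,
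\]
which proves (iii).

For (iv) take $r=1$, so that $\Gamma_k=\norm{d_k}^2+2\eta L_k$.
Since $d^+=\Delta b-\Delta v$, the right side of \eqref{e:low} equals $\ip{\Delta a}{\Delta b}-M-\frac{1+\lambda}2\norm p^2$.
Together with \eqref{e:id2}, this gives
\[
\Delta\Gamma_k\ge\norm{\Delta b-\Delta a}^2+2\eta\ip{\Delta a}{\Delta b}+2\lambda M\ge0. \qedhere
\]
\end{proof}

The next lemma solves a perturbed discrete form of the system $X'\le-Y$, $Y'\le-qY^2/X$.
Its weights are continuous analogues of the multipliers used in \cite{GY} for $q=1$ and in \cite{THG} for $q=1/2$.

\begin{lemma}\label{l:scalar}
Let $q\in\{\frac12,1\}$, $n\ge1$, $\tau\ge0$ and $X_k,Y_k,Z_k\ge0$ for $0\le k\le n$.
Suppose that each of
\begin{equation}\label{e:three}
Y_k-\Delta X_k,\qquad n(qZ_k-\Delta Y_k),\qquad Y_k-\sqrt{X_kZ_k}
\end{equation}
has sum at most $\tau$ over every interval of indices in $\{0,\dots,n-1\}$.
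Then
\[
c_q\,nY_n\le(1+C/n)X_0+C\tau,\qquad\text{where } c_{1/2}=2,\quad c_1=\e .
\]
\end{lemma}

\begin{proof}
The first hypothesis gives $X_k\le X_0+\tau$ and $\sum_{k<n}Y_k\le X_0+\tau$.
For $s\in[0,1]$ let
\[
(\alpha,\beta,\gamma)=\big((1-s)\e^s,\ s\e^s,\ 1\big)\ \text{ if }q=1,\qquad
(\alpha,\beta,\gamma)=\Big(\frac{4(1-s)}{(2-s)^2},\ \frac{2s}{2-s},\ \frac2{2-s}\Big)\ \text{ if }q=\tfrac12 .
\]
In both cases $\alpha'=-q\beta\gamma^2$ and $\beta'=\alpha+2q\beta\gamma$.
Put $\Psi_k:=\alpha(k/n)X_k+n\beta(k/n)Y_k$, so that $\Psi_0=X_0$ and $\Psi_n=c_qnY_n$.
Call the expressions in \eqref{e:three} $R_k^1,R_k^2,R_k^3$.
With all weights evaluated at $(k+1)/n$, Taylor's formula gives
\[
\Psi_{k+1}-\Psi_k\le\alpha R^1_k+\beta R^2_k+2q\beta\gamma R^3_k-q\beta\Big(\sqrt{nZ_k}-\gamma\sqrt{X_k/n}\Big)^2+C\Big(\frac{X_k}{n^2}+\frac{Y_k}n\Big).
\]
The weights $\alpha$, $\beta$ and $\beta\gamma$ are nonnegative, bounded and monotone.
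Each is thus a nonnegative combination of characteristic functions of intervals, with coefficients of bounded sum.
Summing over $k$ proves the claim.
\end{proof}

\section{$T_\lambda$ as a fixed point operator for convex functions}\label{s:upper}

Asymptotic statements refer to an arbitrary sequence of instances $(\mathbb E,f_1,f_2,\lambda,x_0)$ satisfying \eqref{e:normal}, along which the number of steps tends to infinity.
An estimate valid along every such sequence is uniform in the instance.

For $\lambda<1$ and a given window, put
\begin{equation}\label{e:V}
V_k:=L_k+E_k+\frac{\norm{\bar d_k}^2}\eta=\bar F_k+E_k+\frac{\norm{\bar g_k}^2+\norm{\bar d_k}^2}{2\eta}\ge0 .
\end{equation}
Lemma \ref{l:key}(ii) gives
\begin{equation}\label{e:Vdec}
\Delta V_k\ge\norm{\bar d_{k+1}}^2,\qquad\text{and hence}\qquad V_k\ge(n-k)\norm{\bar d_n}^2\quad(k\le n).
\end{equation}
We begin with a rough bound on the motion of the orbit during about $1/\eta$ steps.

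\begin{lemma}\label{l:rough}
Let $\lambda<1$ and $h:=\lceil1/\eta\rceil$.
Then $\norm{x_k-x_{k+s}}\le C/(\eta k)$ for $k\ge1$ and $0\le s\le h$.
\end{lemma}

\begin{proof}
Take a window $r\le2h\le4/\eta$.
We have $\bar F_0\le1/(2r)$, $E_0\le4/r$, $\norm{\bar d_0}\le2/r$ and $\norm{\bar g_0}\le6/r$, so $V_0\le C/(\eta r^2)$.
By \eqref{e:Vdec},
\begin{equation}\label{e:lags}
\sum_k\norm{x_k-x_{k+r}}^2\le4+r^2V_0\le C/\eta\qquad(1\le r\le2h).
\end{equation}
Now let $h\le r\le2h$.
Then \eqref{e:lags} and \eqref{e:EL} show that $\sum_k(E_k+\norm{\bar d_k}^2/\eta)\le C$.
Since $\norm{\bar g_k}^2\le2\norm{\bar d_k}^2+2\eta^2\norm{\bar u_k}^2$, we get $\sum_kV_k\le C$.
By \eqref{e:Vdec}, $\norm{\bar d_k}\le C/k$, that is, $\norm{x_k-x_{k+r}}\le C/(\eta k)$.
Finally,
\[
\norm{x_k-x_{k+s}}\le\norm{x_k-x_{k+s+h}}+\norm{x_{k+s}-x_{k+s+h}}\le C/(\eta k). \qedhere
\]
\end{proof}

After many multiples of $1/\eta$ steps, the averaged orbit obeys the sharp bounds of a gradient flow.

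\begin{proposition}[the drift]\label{p:drift}
Let $k_0=o(N)$ and $\eta k_0\to\infty$, and put $\sigma:=\norm{x_{k_0}}^2$.
Fix $\varepsilon\in(0,1]$ and use the window $r=\lceil\varepsilon/\eta\rceil$.
Then, uniformly for $N/4\le n\le N$,
\[
\norm{\bar d_n}^2\le\frac{\sigma+o(1)}{n^2},\qquad
\norm{\bar g_n}^2+2\eta\bar F_n\le(\sigma+o(1))\frac{\eta}{2n}.
\]
If all $F_k$ vanish, the last denominator can be replaced by $2\e n$.
\end{proposition}

\begin{proof}
Lemma \ref{l:rough} and \eqref{e:EL} give $E_k+\norm{\bar d_k}^2/\eta\le C/(\varepsilon^2\eta k^2)$.
Using $\eta\sum_k\norm{\bar u_k}^2\le1$ and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{e:small}
\sum_{k\ge k_0}\zeta_k=o(1),\qquad\text{where }\zeta_k:=E_k+\norm{\bar d_k}^2/\eta+\norm{\bar u_k}\norm{\bar d_k}.
\end{equation}
Let $X_k$ be the moving average of $\norm{x_k}^2$, so that $X_{k_0}\le\sigma$.
Average \eqref{e:fejer}, use the convexity of the squared norm, and substitute
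$\eta\norm{\bar u_k}^2=(\norm{\bar g_k}^2-\norm{\bar d_k}^2)/\eta+2\ip{\bar u_k}{\bar d_k}$.
This gives $\Delta X_k\ge2\bar F_k+2\norm{\bar g_k}^2/\eta-C\zeta_k$.
Hence
\begin{equation}\label{e:XV}
4qV_k\le\Delta X_k+C\zeta_k
\end{equation}
with $q=\frac12$, and also with $q=1$ if all $F_k$ vanish.
Summing \eqref{e:XV} with $q=\frac12$ and using \eqref{e:Vdec}, we get $(n-k_0)^2\norm{\bar d_n}^2\le\sigma+o(1)$.
This is the first claim.

We apply Lemma \ref{l:scalar} on the indices $k_0,\dots,n$, with $Y_k:=4qV_k$ and $Z_k:=4\norm{\bar d_{k+1}}^2$.
Its first hypothesis holds with $\tau=o(1)$ by \eqref{e:small} and \eqref{e:XV}, and the second holds by \eqref{e:Vdec}.
For the third, note that $0\le X_k-X_{k+r}\le2\norm{x_k-x_{k+r}}=o(1)$ uniformly for $k\ge k_0$.
In a sum of \eqref{e:XV} over an interval we may thus, at cost $o(1)$, replace $\Delta X_k$ by
\[
\Delta X_{k+r}=\frac{\norm{x_{k+r}}^2-\norm{x_{k+2r}}^2}r\le2\norm{x_{k+r}}\norm{\bar d_{k+r}}\le\sqrt{X_kZ_k}.
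\]
The lemma gives $4qc_q(n-k_0)V_n\le\sigma+o(1)$.
The remaining claims follow, since $\norm{\bar g_n}^2+2\eta\bar F_n\le2\eta V_n$ by \eqref{e:V}.
\end{proof}

The next proposition shows that the oscillation decays as in DR, with an additional factor $\nu^{-n}$ in the squared norm.
Its second part shows that oscillation and drift draw on the same initial squared distance.
This is why the final bounds are maxima and not sums.

\begin{proposition}[the oscillation]\label{p:osc}
Fix $\theta\in(0,\frac12]$.
Suppose that $n\to\infty$ and $\nu^n\le n^{1-\theta}$, and put $\varphi:=\e\,n\,\nu^n\norm{d_n}^2$.
\begin{enumerate}[(i)]
\item $\varphi\le1+o(1)$.
\item If $k_0=o(n)$ and $\eta k_0\to\infty$, then $\varphi\le1-\norm{x_{k_0}}^2+o(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The symbol $\tO$ hides fixed powers of $\ln n$.
By hypothesis $\eta\le2\ln n/n$.
Let $\ell:=\lceil n^{1/2+\theta/8}\rceil$, and note that $\eta\ell^{3/2}\to0$ and $\nu^\ell\to1$.
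For a real sequence $(y_k)$ we have $\nu^k\Delta y_k=\Delta(\nu^ky_k)+\eta\nu^ky_{k+1}$, and so
\begin{equation}\label{e:abel}
\sum_{k=j}^{j'-1}\nu^k\Delta y_k\le(2+\eta n)\max_{j\le k\le j'}\nu^k|y_k|\qquad(j\le j'\le n).
\end{equation}
For a window $r$ write $\xi_k:=x_k-x_{k+r}=r\bar d_k$.
Lemma \ref{l:key}(ii) can be written as
\[
\nu\norm{\xi_{k+1}}^2+\big(\norm{\Delta\xi_k}-\eta\norm{u_k-u_{k+r}}\big)^2\le\norm{\xi_k}^2+\eta r^2\Delta(L_k+E_k).
\]
Multiply by $\nu^k$, sum, and use \eqref{e:abel} and \eqref{e:EL}.
For $j\le j'\le n$ this gives
\begin{multline}\label{e:weighted}
\nu^{j'}\norm{\xi_{j'}}^2+\sum_{k=j}^{j'-1}\nu^k\big(\norm{\Delta\xi_k}-\eta\norm{u_k-u_{k+r}}\big)^2\\
\le\nu^j\norm{\xi_j}^2+\tO(r^2/n)\max_{j\le k\le n}\nu^k\norm{d_k}.
\end{multline}

\emph{Step 1: a bound up to logarithms.}
Let $j=\lfloor n/\ln n\rfloor$.
For $k\le j$ we have $\nu^k\le\e$, so $\nu^k\norm{d_k}^2\le2\e/(k+1)$.
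Let $Q$ be the maximum of $\nu^k\norm{d_k}^2$ over $j\le k\le n$.
Since $\nu^k\le n$, inequality \eqref{e:weighted} with $r=1$ gives $Q\le\tO(1/n)(1+\sqrt{nQ})$.
Thus $Q=\tO(1/n)$, and
\begin{equation}\label{e:log}
\nu^k\norm{d_k}^2=\tO\big(1/(k+1)\big)\qquad(0\le k\le n).
\end{equation}
The function $k\mapsto\nu^k/k$ is convex and is $O(n^{-\theta})$ at $k=\ell$ and at $k=n$.
Hence $\nu^k\norm{d_k}=\tO(n^{-\theta/2})$ for $\ell\le k\le n$.

\emph{Step 2: differences along the orbit.}
Let $r\le\ell\le j\le j'\le n$.
By \eqref{e:log} and $\norm{u_k-u_{k+r}}\le\norm{\xi_k}\le r\norm{d_k}$, the sum in \eqref{e:weighted} is $\tO(r^2/\ell)$, and
\[
\eta^2\sum_{k<n}\nu^k\norm{u_k-u_{k+r}}^2=\tO(r^2/n^2).
\]
By Minkowski's inequality, deleting the terms $\eta\norm{u_k-u_{k+r}}$ increases the sum in \eqref{e:weighted} by at most $\tO(r^2/(n\sqrt\ell))$.
Since $\sqrt\ell\ge n^{\theta/2}$, we arrive at
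\begin{equation}\label{e:clean}
\nu^{j'}\norm{\xi_{j'}}^2+\sum_{k=j}^{j'-1}\nu^k\norm{d_k-d_{k+r}}^2\le\nu^j\norm{\xi_j}^2+\tO(r^2n^{-1-\theta/2}).
\end{equation}

\emph{Step 3: proof of (i).}
From now on bars and variances refer to the window $\ell$.
Taking $j=r=\ell$ in \eqref{e:clean} gives
\begin{equation}\label{e:mean}
\nu^k\norm{\bar d_k}^2=O(\ell^{-2})=o(1/n)\qquad(\ell\le k\le n).
\end{equation}
For $\ell\le k\le n-\ell$ put
\[
X_k:=\nu^k\Var_k(x),\qquad Y_k:=\nu^k\Var_k(d),\qquad Z_k:=\nu^k\Var_k(\Delta d).
\]
We check that the expressions \eqref{e:three} with $q=1$ have sums at most $o(1)$ over intervals of these indices.

For the first expression, apply \eqref{e:clean} with $r=i'-i$ on the interval shifted by $i$, divide by $\nu^i$, and sum as in \eqref{e:var}.
The error is $\tO(\ell^2n^{-1-\theta/2})=o(1)$.
In particular $X_k=O(1)$.

For the second, apply \eqref{e:clean} with $r=1$ on the interval shifted by $i$, divide by $\nu^i$, and average over $0\le i<\ell$.
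The error is $o(1/n)$.
By \eqref{e:mean}, $\nu^k$ times the moving average of $\norm{d_k}^2$ is $Y_k+o(1/n)$.
Moreover, $\nu^k$ times the moving average of $\norm{\Delta d_k}^2$ is at least $Z_k$.

For the third, let $K_k:=\Cov_k(x,d)$.
Then $\Delta K_k=\Var_k(d)+\Cov_k(x_{\cdot+1},\Delta d)$.
Since $\Var_{k+1}(x)\le\Var_k(x)$ by \eqref{e:var}, we get $Y_k-\sqrt{X_kZ_k}\le\nu^k\Delta K_k$.
By \eqref{e:log}, $\nu^k|K_k|\le\sqrt{X_kY_k}=\tO(\ell^{-1/2})$, and \eqref{e:abel} gives the required bound.

Now apply Lemma \ref{l:scalar} on the indices $j,\dots,n-\ell$.
By \eqref{e:mean}, $Y_{n-\ell}\ge\nu^{n-\ell}\norm{d_n}^2-o(1/n)$.
Therefore, uniformly on any range $\ell\le j\le k_1$ with $k_1=o(n)$,
\begin{equation}\label{e:back}
\varphi\le\nu^j\Var_j(x)+o(1).
\end{equation}
The choice $j=\ell$ proves (i), because $\Var_\ell(x)\le1$.

\emph{Step 4: proof of (ii).}
Multiply Lemma \ref{l:key}(i), for a window $r\le\ell$, by $r^2$ and sum over an interval $I$ of indices $k\ge\ell$.
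By \eqref{e:EL} and $\norm{d_\ell}\le\sqrt{2/\ell}$, the boundary terms are $O(\ell^{3/2})$.
The products of norms contribute at most $2r\sum_k\norm{d_k}^2\le4\ell$.
Replacing $\xi_{k+1}$ by $\xi_k$ costs at most $4$.
We obtain the equipartition inequality
\[
\sum_{k\in I}\norm{x_k-x_{k+r}}^2\le(1+\lambda)\sum_{k\in I}\norm{u_k-u_{k+r}}^2+O(\ell^{3/2}).
\]
By \eqref{e:var} it passes to variances, and \eqref{e:fejer} then gives
\[
\eta\sum_{j=\ell}^{k_0-\ell}\Var_j(x)\le(1-\lambda^2)\sum_{k<k_0}\norm{u_k}^2+o(1)\le1-\norm{x_{k_0}}^2+o(1).
\]
Since $\eta\sum_{j=\ell}^{k_0-\ell}\nu^{-j}=\nu^{1-\ell}-\nu^{\ell-k_0}\to1$, the left side is at least $\varphi-o(1)$ by \eqref{e:back}.
\end{proof}

Proposition \ref{p:osc} stops shortly before the oscillation has decayed to the size of the drift.
The next lemma covers the remaining steps.

\begin{lemma}\label{l:join}
There is an absolute constant $\varepsilon_0>0$ with the following property.
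Let $\lambda<1$, $0<\varepsilon\le\varepsilon_0$ and $r=\lceil\varepsilon/\eta\rceil$, and let $D_k$ be the moving average of $\norm{d_k}^2$.
Then, for $n\ge1$ and $n/4\le j\le n$,
\[
D_n\le(1+C\sqrt\varepsilon)\Big(\nu^{j-n}\norm{d_j}^2+\eta\sum_{k=j}^{n-1}\nu^{k-n}\norm{\bar d_k}^2\Big)+\frac{C\sqrt\varepsilon}{n^2}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda_k$ be the moving average of the sequence $L_k$ formed with window $1$.
With $L_k$ and $E_k$ now formed with window $r$, put
\[
H_k:=D_k+\eta(\Lambda_k-L_k+E_k)=D_k+\eta\Big(E_k-\Cov_k(u,d)+\frac\eta2\Var_k(u)\Big).
\]
Averaging Lemma \ref{l:key}(ii) for window $1$, and using Lemma \ref{l:key}(iii) for window $r$, we get
\begin{equation}\label{e:H}
\Delta H_k\ge\eta\big(D_{k+1}-\norm{\bar d_k}^2\big).
\end{equation}
The Cauchy--Schwarz inequality gives $\omega_k\le\sqrt{r(r-1)D_k}$.
Thus $\omega_k\le r\sqrt{D_k}$ and $\eta\omega_k\le2\varepsilon\sqrt{D_k}$.
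Using \eqref{e:EL} and $\Var_k(u)\le\omega_k^2$, we find
\begin{equation}\label{e:HD}
|H_k-D_k|\le3\eta\omega_k\sqrt{D_k}\le6\varepsilon D_k .
\end{equation}
For $k\ge j$, Lemma \ref{l:rough} also gives $\eta\omega_k\le C/n$.
Take the geometric mean of the two bounds on $\eta\omega_k$, and put $t_k:=\nu^{(k-n)/4}$.
Since $D_k\le2H_k$ for small $\varepsilon$, Young's inequality yields
\[
|H_k-D_k|\le C\sqrt\varepsilon\,D_k^{3/4}n^{-1/2}\le C\sqrt\varepsilon\big(t_kH_k+t_k^{-3}n^{-2}\big).
\]
Insert this into \eqref{e:H} with index $k-1$.
For $j<k\le n$ we obtain
\[
(1-C\sqrt\varepsilon\,\eta t_k)\,\nu^{k-n}H_k\le\nu^{k-1-n}\big(H_{k-1}+\eta\norm{\bar d_{k-1}}^2\big)+C\sqrt\varepsilon\,\eta t_kn^{-2}.
\]
As $\eta\sum_{k\le n}t_k\le C$, the product of the factors $(1-C\sqrt\varepsilon\,\eta t_k)^{-1}$ is at most $1+C\sqrt\varepsilon$ for small $\varepsilon$.
Iterating, and using \eqref{e:HD} and $D_j\le\norm{d_j}^2$, proves the lemma.
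\end{proof}

\begin{theorem}[upper bounds for $T_\lambda$]\label{t:upper}
There is a sequence $\tau_N\to0$ such that the following holds for every Euclidean space, all proper lower semicontinuous convex $f_1,f_2$, all $\lambda\in[0,1]$, all $x_0$ satisfying Assumption \ref{a:fix}, and all large $N$:
\begin{align}
\norm{x_N-x_{N+1}}^2&\le(1+\tau_N)\max\Big\{\frac{\lambda^N}{\e N},\ \frac1{N^2}\Big\},\label{e:T1}\\
\Gamma_N&\le(1+\tau_N)\max\Big\{\frac{\lambda^N}{\e N},\ \frac{1-\lambda}{2N}\Big\}.\label{e:T2}
\end{align}
If $f_1,f_2$ are indicator functions of intersecting sets, the denominator $2N$ in \eqref{e:T2} can be replaced by $2\e N$.
\end{theorem}

\begin{proof}
Consider any sequence of instances with $N\to\infty$.
We must show that the ratio of each left side to its maximum has upper limit at most one.
Passing to subsequences, we distinguish two cases.

\emph{Case 1: $\eta N$ is bounded.}
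Then $\nu^{-N}\sim\lambda^N$, and both stay away from zero.
Proposition \ref{p:osc}(i) gives \eqref{e:T1}.
Let $s=\lfloor\sqrt N\rfloor$.
By Lemma \ref{l:key}(iv), $\Gamma_N$ is at most the mean of $\Gamma_{N-s+1},\dots,\Gamma_N$.
Hence, by Proposition \ref{p:osc}(i) again,
\[
\Gamma_N\le(\norm{d_{N-s}}+\eta)^2+\frac\eta s\le(1+o(1))\frac{\lambda^N}{\e N}.
\]

\emph{Case 2: $\eta N\to\infty$.}
Choose $k_0=o(N)$ with $\eta k_0\to\infty$, and let $\sigma=\norm{x_{k_0}}^2\in[0,1]$.
Fix a small $\varepsilon>0$, and put $r=\lceil\varepsilon/\eta\rceil=o(N)$ and $n=N-r+1$.
Then $\nu^{N-n}\le\e^\varepsilon$.
We first find $j\in[N/4,n]$ such that
\begin{equation}\label{e:j}
\nu^{j-n}\norm{d_j}^2\le\big(1-\sigma+C\varepsilon+o(1)\big)\frac{\lambda^N}{\e N}+o(N^{-2}).
\end{equation}
Along a further subsequence, one of the following holds.
\begin{itemize}
\item $\nu^N\le N^{1+\varepsilon}$.
Take $j=\lceil(1-\varepsilon)N\rceil$.
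Then $\nu^j\le2N^{1-\varepsilon^2}$, so Proposition \ref{p:osc}(ii) applies at step $j$ with $\theta=\varepsilon^2/2$.
It gives \eqref{e:j}, since $(\lambda\nu)^N=(1-\eta^2)^N\to1$.
\item $N^{1+\varepsilon}<\nu^N\le N^3$.
Take $j=\lceil N/4\rceil$.
By Proposition \ref{p:osc}(i) with $\theta=1/5$, the left side of \eqref{e:j} is $O(\nu^{-N}/N)=o(N^{-2})$.
\item $\nu^N>N^3$.
For $j=\lceil N/4\rceil$ we have $\nu^{j-n}=O(N^{-9/4})$.
\end{itemize}

The weights $\eta\nu^{k-n}$, $j\le k<n$, have sum at most one, and those with $k<n-k_0$ have sum $o(1)$.
By Proposition \ref{p:drift}, the weighted sum in Lemma \ref{l:join} is thus at most $(\sigma+o(1))/N^2$.
That lemma and \eqref{e:j} give
\begin{equation}\label{e:D}
\norm{d_N}^2\le D_n\le(1-\sigma)\frac{\lambda^N}{\e N}+\frac\sigma{N^2}+\big(C\sqrt\varepsilon+o(1)\big)\Big(\frac{\lambda^N}N+\frac1{N^2}\Big).
\end{equation}
A convex combination of two numbers does not exceed their maximum, and $\varepsilon$ is arbitrary.
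This proves \eqref{e:T1}.

By Lemma \ref{l:key}(iv), $\Gamma_N\le\Var_n(g)+\norm{\bar g_n}^2+2\eta\bar F_n$.
By \eqref{e:lin} and Lemma \ref{l:rough},
\[
\sqrt{\Var_n(g)}\le\sqrt{D_n}+\eta\omega_n\le\sqrt{D_n}+C/N .
\]
Since $N^{-2}=o(\eta/N)$, inequality \eqref{e:D} and Proposition \ref{p:drift} yield
\[
\Gamma_N\le(1-\sigma)\frac{\lambda^N}{\e N}+\sigma\frac\eta{2N}+\big(C\sqrt\varepsilon+o(1)\big)\frac{\lambda^N+\eta}N .
\]
For intersecting sets all $F_k$ vanish, and $2N$ can be replaced by $2\e N$.
Letting $\varepsilon\to0$ finishes the proof.
\end{proof}

\section{Applications to feasibility}\label{s:feas}

Fix a Euclidean space $\mathbb E$ of dimension at least two.
Taking suprema over nonempty closed convex sets $A,B\subset\mathbb E$ and points $x_0$ satisfying Assumption \ref{a:fix}, define
\[
W(N,\lambda):=\sup\norm{x_N-x_{N+1}}^2,\qquad
G(N,\lambda):=\sup\big(\norm{a_N-b_N}^2-\dist^2(A,B)\big).
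\]
Let $G_0(N,\lambda)\le G(N,\lambda)$ be the second supremum restricted to intersecting sets.

All examples below lie in a plane and have a line as the set $A$.
In them $T_\lambda$ is thus a convex combination of alternating projections and DR.
They adapt the two familiar extremal instances for the proximal point method, a planar rotation \cite{GY} and a multiple of the absolute value \cite{THG}.

\begin{proposition}[lower bounds in the plane]\label{p:examples}
Let $N\ge1$ and $\lambda\in[0,1]$.
\begin{enumerate}[(i)]
\item $W(N,\lambda)\ge\dfrac{\lambda^N}{\e(N+1)}$ and $G_0(N,\lambda)\ge\dfrac{\lambda^{N+1}}{\e(N+1)}$.
\item If $(1-\lambda)N\to\infty$, then $G_0(N,\lambda)\ge(1-o(1))\dfrac{1-\lambda}{2\e N}$.
\item If $\lambda<1$, then $W(N,\lambda)\ge\dfrac1{(N+1)^2}$ and $G(N,\lambda)\ge\dfrac{1-\lambda}{2(N+1)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i) and (ii), let $A=\mathbb R(c,s)$ and $B=\mathbb R(1,0)$, where $c,s>0$ and $c^2+s^2=1$.
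The origin is a fixed point.
The operator $T_\lambda$ and the map $S:x_k\mapsto g_k$ have the matrices
\[
T_\lambda=\begin{pmatrix}c^2&-\lambda cs\\ cs&\lambda c^2\end{pmatrix},\qquad
S=\begin{pmatrix}s^2&\lambda cs\\ -cs&\lambda s^2\end{pmatrix}.
\]
Thus $\det T_\lambda=\lambda c^2$, $\det(\Id-T_\lambda)=s^2$ and $\det S=\lambda s^2$.

(i). The squared operator norm of a $2\times2$ matrix is at least its determinant.
Apply this to $(\Id-T_\lambda)T_\lambda^N$ and to $ST_\lambda^N$ with $s^2=1/(N+1)$, for which $c^{2N}\ge1/\e$.

(ii). Let $z=1-1/(2N)$, so that eventually $\lambda<z<1$.
Since $(1+\lambda)z-\lambda-z^2=(1-z)(z-\lambda)>0$, we can choose $c^2=z^2/((1+\lambda)z-\lambda)\in(0,1)$.
Then $z$ is an eigenvalue of $T_\lambda$.
Let $x_0$ be a unit eigenvector for it.
Equality in \eqref{e:fejer} and $\eta u_0=d_0-g_0$ give
\[
1-z^2=\norm{g_0}^2+\frac{1+\lambda}\eta\norm{d_0-g_0}^2\le\frac2\eta\Big(\norm{g_0}+\frac1{2N}\Big)^2 .
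\]
Hence $\norm{g_0}^2\ge(1-o(1))\eta/(2N)$.
The claim follows from $g_N=z^Ng_0$ and $z^{2N}\to1/\e$.

(iii). Let $0<t\le1/(N+1)$, $\kappa>0$ and $h=\eta t/\kappa$.
Take
\[
A=\mathbb R\times\{0\},\qquad B=\{(\xi,\zeta):\zeta\ge h+\kappa|\xi|\},\qquad x^*=(0,-\lambda h/\eta).
\]
Then $\dist(A,B)=h$.
For $x=x^*+(\xi,\zeta)$ with $\xi\ge0\ge\zeta$, we have $P_Bx=(\beta,h+\kappa|\beta|)$, where $\beta$ minimizes $(\beta-\xi)^2+(t/\kappa-\zeta+\kappa|\beta|)^2$.
This gives
\[
\beta=\frac{\max\{0,\ \xi-t+\kappa\zeta\}}{1+\kappa^2},\qquad T_\lambda x=x^*+\big(\beta,\ \lambda\zeta-\lambda\kappa\beta\big).
\]
In particular $x^*$ is a fixed point.
Start from $x_0=x^*+(1,0)$ and let $\kappa\to0$ with $t$ and $N$ fixed.
By induction, $x_k-x^*\to(1-kt,0)$ for $k\le N+1$.
So $\norm{d_N}\to t$, and the value $\beta_N$ of $\beta$ at step $N$ tends to $1-(N+1)t$.
Moreover,
\[
\norm{a_N-b_N}^2-h^2\ge(h+\kappa\beta_N)^2-h^2\ge2\eta t\beta_N .
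\]
The choices $t=1/(N+1)$ and $t=1/(2(N+1))$ give the two bounds.
\end{proof}

\begin{theorem}[worst case of $T_\lambda$ for convex feasibility]\label{t:main}
As $N\to\infty$, uniformly in $\lambda\in[0,1]$ and in $\dim\mathbb E\ge2$,
\begin{gather*}
W(N,\lambda)\sim\max\Big\{\frac{\lambda^N}{\e N},\frac1{N^2}\Big\},\qquad
G(N,\lambda)\sim\max\Big\{\frac{\lambda^N}{\e N},\frac{1-\lambda}{2N}\Big\},\\
G_0(N,\lambda)\sim\max\Big\{\frac{\lambda^N}{\e N},\frac{1-\lambda}{2\e N}\Big\}.
\end{gather*}
\end{theorem}

\begin{proof}
The upper bounds are Theorem \ref{t:upper}.
The lower bound for $W$ follows from Proposition \ref{p:examples}(i) and (iii).
For $G$ and $G_0$, consider a sequence of pairs $(N,\lambda)$ along which the same term attains the maximum.
If it is the first term, then $\lambda^N\ge\eta/2$.
This forces $\lambda\to1$, and part (i) applies.
If it is the second term, then $\lambda^N\le\e\eta/2$.
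This forces $\eta N\to\infty$, and we use part (iii) for $G$ and part (ii) for $G_0$.
\end{proof}

At $\lambda=0$ and $\lambda=1$, the formula for $G_0$ agrees with the leading terms of the exact rates in \cite{ZG} and \cite{GY}.
For each fixed $\lambda<1$ it reads $G_0(N,\lambda)\sim(1-\lambda)/(2\e N)$.
To guarantee a given small gap, $T_\lambda$ thus needs asymptotically $1-\lambda$ times as many steps as alternating projections.
The first term of the maximum limits this gain as $\lambda$ approaches one.

\begin{corollary}[the best parameter for intersecting convex sets]\label{c:best}
As $N\to\infty$,
\[
\inf_{\lambda\in[0,1]}G_0(N,\lambda)\ \sim\ G_0\Big(N,\,1-\frac{\ln N}N\Big)\ \sim\ \frac{\ln N}{2\e N^2}.
\]
Every sequence $(\lambda_N)$ with $G_0(N,\lambda_N)\sim\ln N/(2\e N^2)$ satisfies $1-\lambda_N\sim\ln N/N$.
\end{corollary}

\begin{proof}
By Theorem \ref{t:main} it suffices to minimize $\max\{\lambda^N,\eta/2\}$.
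For $\eta=\ln N/N$ we have $\lambda^N\le1/N$, so the maximum equals $\ln N/(2N)$ for large $N$.
Fix $\varepsilon\in(0,1)$.
If $\eta\le(1-\varepsilon)\ln N/N$, then $\lambda^N\ge(1-o(1))N^{\varepsilon-1}$, which is of larger order.
For all other $\eta$ the maximum is at least $\eta/2>(1-\varepsilon)\ln N/(2N)$.
Both assertions follow.
\end{proof}

\begin{remark}
Kim's accelerated form of DR \cite{Kim}, whose coefficients change with the iteration, guarantees a squared gap of order $1/N^2$ for intersecting convex sets.
The stationary iteration $T_\lambda$, with $\lambda$ chosen for the horizon $N$, comes within a factor of order $\ln N$ of this.
Corollary \ref{c:best} shows that no such choice removes the logarithm.
\end{remark}

\begin{remark}
For intersecting convex sets and $\lambda<1$ one has $\Fix T_\lambda=A\cap B$, so these parameters are compared on the same initial points.
For disjoint sets the fixed points move with $\lambda$ \cite[Proposition 3]{Thao}, and so does the normalization in Assumption \ref{a:fix}.
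For an initial point at distance $R$ from $\Fix T_\lambda$, all bounds are multiplied by $R^2$.
Convexity is used throughout, and the results do not cover the nonconvex sparse problems tested in \cite{Thao}.
\end{remark}

\end{document}
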